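# When Are Optimality Conditions Sufficient for Distributive Justice?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker modeled distributive justice as the division of a budget among recipients of unequal productivity, who share the utility they create in proportion to the utility of their allotments. The model is nonconvex, and his optimality conditions for it were shown only to be necessary. This paper determines when such conditions identify the just distribution. Suppose that an allotment $\alpha$ to recipient $i$ produces $c_i\alpha^p$ and has utility $\alpha^q$, where $c_i>0$ and $0<p,q<1$. If $p\le q/(1+q)$, then for every population and every continuous, concave, symmetric and increasing social welfare function, the first-order conditions have exactly one solution, and it is the global optimum. The result extends to general, possibly nonseparable, productivity under a corresponding curvature condition. The threshold is sharp, and it is the same for the Rawlsian maximin, Nash and Gini criteria. For each larger $p$, suitably chosen large populations have arbitrarily many local optima, or arbitrarily many global optima. For $p\le q$, an explicit inequality involving only the least advantaged recipient still certifies that a solution of the conditions is globally optimal.

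## 1 Introduction

A public agency or a firm that divides a budget decides two things at once. It decides how much will be produced, since recipients differ in what they can do with resources. It also decides who will enjoy the product, since those who start with more education, salary or capital tend to claim more of it. A theory of just distribution should be able to say whether a proposed division strikes the right balance.

Hooker [2010] put both effects into one optimization model. Each recipient turns an allotment into utility, and the total is shared in proportion to the utilities of the allotments. He read the difference principle of Rawls [1971] as a lexicographic maximum (lexmax) in this model and used the Karush-Kuhn-Tucker (KKT) conditions to describe Rawlsian distributions. These results run in one direction: a just distribution must satisfy the conditions. Since a recipient's utility is a ratio of nonlinear functions and is not concave in general, the converse is unclear. A distribution could pass every marginal test and still be unjust, and a criterion could endorse several very different distributions.

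We settle this question, for the difference principle and for a broad class of other criteria together. One might expect the answer to depend on how strongly a criterion opposes inequality. In fact, for the standard inequality-averse criteria it depends only on how quickly productivity levels off relative to utility. For power functions with productivity exponent $p$ and utility exponent $q$, both between 0 and 1, the dividing line is

$$p=\frac{q}{1+q}.$$

On or below the line, the optimality conditions always have exactly one solution. Above it, there is no bound on the number of optima that holds for all populations.

Later work on fair optimization has developed many criteria and described their solutions [Hooker and Williams, 2012, Chen and Hooker, 2023, Elçi et al., 2025]. Structural results and efficiency bounds usually assume linear constraints or a convex environment [e.g. Goel et al., 2009, Bertsimas et al., 2011]. The theory of equitable efficiency treats general feasible sets by reformulation and scalarization [Kostreva et al., 2004, Eichfelder et al., 2026], which leaves a nonconvex problem to be solved globally. We know of no earlier sufficiency theorem for Hooker's model. Ours is an instance of hidden convexity [Ben-Tal and Teboulle, 1996] whose proof rests on an ethical premise, namely that nobody has greater marginal weight than the least advantaged.

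The closest parallels are in optimal taxation, where the models and proofs are different. Nonconvexity there can make random policies desirable [Stiglitz, 1982], and a curvature assumption can rule this out [Hellwig, 2007]. We also borrow from that literature the idea of inferring welfare weights from a given policy [Bourguignon and Spadaro, 2012].

## 2 Overview of the Results

Section 3 states the model, the class of equitable criteria, and a curvature condition that reduces to $p\le q/(1+q)$ for power functions. Under this condition, Theorem 1 shows that every equitable criterion has exactly one stationary distribution, which is optimal. Recipients need not be ranked by productivity, and their outputs need not be additive.

Sections 5 and 6 draw consequences under the same condition. A closed-form test decides whether a distribution is optimal for any equitable criterion at all. Every optimal distribution is a utilitarian optimum for a suitable social cost of inequality, no lottery improves on it, and it can be found by a unimodal search over convex programs. Hooker's Rawlsian conditions are sufficient, and the first stage of the lexmax problem determines the solution.

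Section 7 shows that the threshold is exact for power functions. Beyond it, Theorem 2 constructs populations with any prescribed number of optima, for every continuous criterion lying between the minimum and an inequality-averse power mean. When $p>1/2$, Theorem 3 shows that a solution of the Rawlsian conditions can leave the worst off with an arbitrarily small fraction of what they could have. Section 8 gives a certificate of optimality that remains valid for all $p\le q$.

## 3 Equitable Distribution Model

A *distribution* is a vector $x\ge0$ with $\sum_{i=1}^n x_i=1$. The individual utility function $v$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, with $v(0)=0$, and is continuously differentiable on $(0,\infty)$. The total utility created is $U(x)$. We assume that $U$ is continuous, nonnegative and strictly increasing in each variable on $\mathbb R^n_+$, with continuous positive partial derivatives $U_i$ at positive $x$. Hooker's model has $U(x)=\sum_i u_i(x_i)$. Recipient $i$ obtains the share $\theta_i$ of the total and enjoys utility $y_i$, where

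$$V(x)=\sum_{j=1}^n v(x_j),\qquad \theta_i(x)=\frac{v(x_i)}{V(x)},\qquad y_i(x)=\theta_i(x)\,U(x). \tag{1}$$

The *power model* is the case

$$U(x)=\sum_{i=1}^n c_ix_i^p,\qquad v(\alpha)=\alpha^q,\qquad c_i>0,\quad 0<p,q<1. \tag{2}$$

In this model we write $r=p/q$, and we let $s_i=c_ix_i^p/U(x)$ be the fraction of the total that recipient $i$ produces.

A criterion $W:\mathbb R^n_+\to\mathbb R$ is *equitable* if it is continuous, concave, symmetric and nondecreasing, and it increases strictly when all of its arguments do. The distribution problem is

$$\max\Big\{W(y(x)) \;:\; \sum_{i=1}^n x_i=1,\ x\ge0\Big\}. \tag{3}$$

Equitable criteria include the utilitarian sum, the Rawlsian minimum, and the Gini criterion $n^{-2}\sum_{i,j}\min\{y_i,y_j\}$. They also include the power means of Atkinson [1970],

$$M_\gamma(y)=\Big(\frac1n\sum_{i=1}^n y_i^\gamma\Big)^{1/\gamma},\qquad \gamma<1,$$

extended by continuity. These represent alpha fairness, and the geometric mean $M_0$ is the Nash criterion.

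Let $g$ be a supergradient of an equitable $W$ at a positive vector $y$. Monotonicity gives $g\ge0$ and $g\ne0$. Exchanging $y_i$ and $y_j$ leaves $W$ unchanged, so the supergradient inequality gives $(g_i-g_j)(y_j-y_i)\ge0$. When $y=y(x)$ we therefore have

$$g\ge0,\qquad g_i\ge g_j\ \text{ whenever } x_i<x_j. \tag{4}$$

We scale $g$ so that $\sum_i g_i\theta_i=1$ and differentiate $g\cdot y(x)$ with $g$ held fixed. With multiplier $\lambda$ for the budget, the first-order conditions are

$$U_i(x)+\frac{U(x)}{V(x)}(g_i-1)v'(x_i)=\lambda\quad(i=1,\dots,n),\qquad \sum_{i=1}^n g_i\theta_i(x)=1. \tag{5}$$

A positive distribution $x$ is *stationary* for $W$ if (5) holds for some $\lambda$ and some positive multiple $g$ of a supergradient of $W$ at $y(x)$.

The following condition compares the rates at which productivity and utility level off.

**Condition (C).** *For some $q\in(0,1]$, the function $v^{1/q}$ is concave, and*

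$$U(x)=H\big(v(x_1)^\rho,\dots,v(x_n)^\rho\big),\qquad \rho=\frac1{1+q},$$

*where $H$ is concave.*

In the power model $H(\xi)=\sum_i c_i\xi_i^{p(1+q)/q}$, so (C) holds when $p\le q/(1+q)$. For an arbitrary $v$ one may take $q=1$, and then it is enough that each $u_i$ be a concave function of $\sqrt v$.

**Lemma 1** *Let $W$ be equitable. Every positive local maximum of (3) is stationary. If (C) holds, every local maximum is positive.*

*Proof.* Let $x$ be a positive local maximum, and let $J$ be the Jacobian of $y$ at $x$. The function $W$ is locally Lipschitz near $y(x)$, and its derivative in direction $Jd$ is the minimum of $g\cdot Jd$ over the compact convex set of supergradients $g$. This minimum is nonpositive for all $d$ with $\sum_i d_i=0$ and $\|d\|\le1$. By the minimax theorem, a single $g$ satisfies $g\cdot Jd\le0$ for all such $d$. The components of $J^{T}g$ are therefore equal, which is (5) after scaling.

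Now assume (C), and suppose that $Z=\{i:x_i=0\}$ is nonempty. For small $\eta>0$, let

$$x^\eta=(1-\eta)x+\frac{\eta}{|Z|}\mathbf 1_Z,\qquad \delta=\frac{v(\eta/|Z|)}{v(1)}.$$

Then $\delta\to0$ as $\eta\to0$. Concavity of $v$ gives $\eta\le n\delta$, and also $(1-\eta)v(x_i)\le v(x_i^\eta)\le v(x_i)$ for $i\notin Z$. Hence $\theta_i(x^\eta)\ge(1-O(\delta))\theta_i(x)$ for $i\notin Z$. Put $\xi_i=v(x_i)^\rho$ and $d=v(1)^\rho\mathbf 1_Z$. Since $H$ is increasing, concave and nonnegative,

$$U(x^\eta)\ge H\big((1-\eta)\xi+\delta^\rho d\big)\ge(1-\eta)H(\xi+\delta^\rho d)\ge(1-\eta)\Big(U(x)+\delta^\rho\big(H(\xi+d)-H(\xi)\big)\Big).$$

We have $H(\xi+d)>H(\xi)$ and $\rho<1$, so the gain of order $\delta^\rho$ outweighs the losses of order $\delta$. For small $\eta$ every $y_i$ increases strictly, including those with $i\in Z$. Thus $x$ is not a local maximum. ∎

## 4 Sufficiency of the Optimality Conditions

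Fix a positive distribution $x$, together with $g$ and $\lambda$ that satisfy (4) and (5). Functions written without arguments are evaluated at $x$. By (4), some recipient has both the smallest allotment and the largest weight $g_i$. We call this recipient 1. Define

$$a_i=\frac{v(x_i)}{v'(x_i)}\frac{U_i}{U},\qquad b_i=\frac{v(x_i)}{v'(x_i)}\frac{\lambda}{U}.$$

These measure the output gained and the budget spent when $v(x_i)$ rises by a small percentage. Priority for recipient 1 lets us split both vectors into nonnegative parts, one of which they have in common.

**Lemma 2** *The number $k=b_1/\theta_1$ is positive, and there are a vector $\pi\ge0$ and a probability vector $\sigma$ such that*

$$b_i=k\theta_i+\pi_i,\qquad a_i=k\sigma_i+\pi_i,\qquad g_i\theta_i=(1+k)\theta_i-k\sigma_i \tag{6}$$

*for $i=1,\dots,n$.*

*Proof.* Multiplying the $i$th equation in (5) by $v(x_i)/(v'(x_i)U)$ gives

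$$a_i+(g_i-1)\theta_i=b_i. \tag{7}$$

Summing, we get $\sum_i b_i=\sum_i a_i>0$, so that $\lambda>0$ and $k>0$. The ratio $b_i/\theta_i=\lambda V/(Uv'(x_i))$ is smallest for $i=1$, because $v$ is concave. Therefore $\pi_i=b_i-k\theta_i$ is nonnegative. By (7),

$$g_i\le g_1=1+k-\frac{a_1}{\theta_1}\le1+k.$$

The numbers $\sigma_i=(1+k-g_i)\theta_i/k$ are thus nonnegative, and they sum to 1 by (5). The first and third identities in (6) hold by definition, and the second follows from (7). ∎

This decomposition reduces a comparison of $x$ with any other distribution to an inequality in two variables.

**Lemma 3** *If (C) holds, then every distribution $\bar x\ne x$ satisfies*

$$\frac{U(\bar x)}{U(x)}+\sum_{i=1}^n g_i\theta_i(\bar x)<2, \tag{8}$$

*and consequently $g\cdot y(\bar x)<g\cdot y(x)$.*

*Proof.* Let $\zeta_i=v(\bar x_i)/v(x_i)$, and put

$$A=\sum_i\theta_i\zeta_i=\frac{V(\bar x)}{V(x)}>0,\qquad B=\sum_i\sigma_i\zeta_i.$$

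Since $\theta_i(\bar x)=\theta_i\zeta_i/A$, the third identity in (6) gives

$$\sum_i g_i\theta_i(\bar x)=1-k\Big(\frac BA-1\Big). \tag{9}$$

To bound $U(\bar x)$, we use the functions

$$\phi(\zeta)=\frac{\zeta^\rho-1}{\rho},\qquad \psi(\zeta)=q\big(\zeta^{1/q}-1\big).$$

The first is concave, the second is convex, and $\phi(\zeta)\le\zeta-1\le\psi(\zeta)$ for $\zeta\ge0$. The tangent inequality for $H$ is

$$\frac{U(\bar x)}{U(x)}-1\le\sum_i a_i\phi(\zeta_i).$$

The tangent inequality for $v^{1/q}$ is $\psi(\zeta_i)v(x_i)/v'(x_i)\le\bar x_i-x_i$. We multiply it by $\lambda/U$ and sum to obtain

$$\sum_i b_i\psi(\zeta_i)\le0. \tag{10}$$

Combining these bounds with (6) and Jensen's inequality,

$$\begin{aligned}
\frac{U(\bar x)}{U(x)}-1&\le\sum_i\pi_i\big(\phi(\zeta_i)-\psi(\zeta_i)\big)+k\sum_i\sigma_i\phi(\zeta_i)-k\sum_i\theta_i\psi(\zeta_i)\\
&\le k\big(\phi(B)-\psi(A)\big).
\end{aligned} \tag{11}$$

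At least one step in (11) is strict. If $q=1$, then (10) is strict because $v$ is strictly concave. If $q<1$, then $\psi$ is strictly convex, and the $\zeta_i$ are not all equal because $\bar x$ raises one allotment and lowers another.

The choice $\rho=1/(1+q)$ makes $(1-\rho)/q=\rho$. The weighted arithmetic-geometric mean inequality therefore gives

$$B^\rho=\Big(\frac BA\Big)^{\rho}\big(A^{1/q}\big)^{1-\rho}\le\rho\,\frac BA+(1-\rho)A^{1/q}.$$

After division by $\rho$, this reads $\phi(B)-\psi(A)\le B/A-1$. So $U(\bar x)/U(x)<1+k(B/A-1)$, and adding (9) proves (8).

The two terms on the left of (8) are nonnegative, so their product is less than 1. The product is $g\cdot y(\bar x)/U(x)$, while $g\cdot y(x)=U(x)$. ∎

**Theorem 1** *Suppose that (C) holds, as it does in the power model with $p\le q/(1+q)$. Then every equitable criterion $W$ has exactly one stationary distribution. It is the global maximum of (3), and there is no other local maximum.*

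*Proof.* A global maximum exists by compactness, and every local maximum is stationary by Lemma 1. Let $x$ be stationary, and let $\beta g$ with $\beta>0$ be the corresponding supergradient. For every distribution $\bar x\ne x$, Lemma 3 gives

$$W(y(\bar x))\le W(y(x))+\beta\,g\cdot\big(y(\bar x)-y(x)\big)<W(y(x)).$$

Thus any stationary distribution is the unique global maximum. ∎

Under (C), then, a distribution that is not optimal can always be improved by an arbitrarily small transfer. Uniqueness and compactness also imply that, in the power model with $p\le q/(1+q)$, the optimal distribution varies continuously with $c$.

## 5 Structure of a Just Distribution

For any positive distribution, the equations (5) determine $\lambda$ and $g$ uniquely:

$$\lambda=\frac{\sum_i U_i\,v(x_i)/v'(x_i)}{\sum_i v(x_i)/v'(x_i)},\qquad g_i=1+\frac{V(\lambda-U_i)}{U\,v'(x_i)}.$$

We call these $g_i$ the *implied weights* of the distribution. In the power model $a_i=rs_i$ and $b_i=rx_i$, so that

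$$g_i=1+\frac pq\cdot\frac{x_i-s_i}{\theta_i}. \tag{12}$$

**Corollary 1** *Assume (C). A distribution is optimal for some equitable criterion if and only if it is positive and its implied weights satisfy (4).*

*Proof.* Necessity follows from Lemma 1. For sufficiency, let $\Gamma(y)$ be the minimum of $\hat g\cdot y$ over all rearrangements $\hat g$ of $g$. This criterion is equitable. By (4) and the rearrangement inequality, $\Gamma(y(x))=g\cdot y(x)$. So $g$ is a supergradient of $\Gamma$ at $y(x)$, and Theorem 1 applies. ∎

In the power model with $p\le q/(1+q)$, the test uses only three shares for each recipient: the resources received, the utility produced and the utility enjoyed. If it fails, no equitable criterion selects the distribution. If it succeeds, it supplies one that does, namely the generalized Gini function $\Gamma$ [Weymark, 1981].

Hooker noticed that his Rawlsian conditions have the same form as those of a utilitarian model with a social cost of inequality. A global equivalence of this kind holds when the cost is measured on utility shares. For an optimal $x$ with implied weights $g$, let

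$$I(\bar x)=\frac1n\sum_i g_i-\Gamma(\theta(\bar x)).$$

This is a symmetric, convex, nonnegative function of the shares that vanishes when they are equal. Since $\Gamma(\theta(\bar x))\le g\cdot\theta(\bar x)$, with equality at $\bar x=x$, inequality (8) yields the following.

**Corollary 2** *Assume (C), and let $x$ be optimal for an equitable criterion. Then $x$ is the unique distribution that maximizes $U(\bar x)-\beta I(\bar x)$, where $\beta=U(x)$.*

Nonconvexity often makes it worthwhile to choose a policy by lottery. Let $\mathcal L_\ell(y)$ be the sum of the $\ell$ smallest components of $y$. If $\mathcal L_\ell(y)\ge \mathcal L_\ell(\bar y)$ for all $\ell$, then $W(y)\ge W(\bar y)$ for every symmetric, concave, nondecreasing $W$ [Shorrocks, 1983].

**Corollary 3** *Assume (C), and let $\bar y$ be the vector of expected utilities from a lottery over distributions. Then some distribution $x$ satisfies $\mathcal L_\ell(y(x))\ge \mathcal L_\ell(\bar y)$ for $\ell=1,\dots,n$.*

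*Proof.* The criterion $W(y)=\min_\ell\{\mathcal L_\ell(y)-\mathcal L_\ell(\bar y)\}$ is equitable. Let $x$ be its optimum, with weights $g$. Taking expectations in Lemma 3 gives $g\cdot\bar y\le g\cdot y(x)$. The supergradient inequality then gives $0=W(\bar y)\le W(y(x))$. ∎

Thus all equitable criteria agree that one sure distribution is at least as good as the lottery.

The optimum can be computed by fixing the denominator in (1). Every distribution has $v(1)\le V(x)\le nv(1/n)$. For $\omega$ in this interval, define

$$\Psi(\omega)=\max\Big\{W(y(x)) \;:\; x\ge0,\ \sum_i x_i\le1,\ V(x)=\omega\Big\}.$$

**Corollary 4** *Assume (C), and let $W$ be equitable. Each $\Psi(\omega)$ is the value of a convex program. The function $\Psi$ is strictly quasiconcave, and its maximum is the optimal value of (3).*

*Proof.* The function $\tilde U(z)=H(z_1^\rho,\dots,z_n^\rho)$ is concave. Following Charnes and Cooper [1962], substitute $y_i=\tau v(x_i)$ with $0<\tau\le U(x)/\omega$. Since $W$ is nondecreasing, $\Psi(\omega)$ is the maximum of $W(y)$ over $y\ge0$ and $\tau>0$ subject to

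$$\sum_i y_i=\omega\tau,\qquad \sum_i\tau\,v^{-1}(y_i/\tau)\le\tau,\qquad \omega\tau^2\le\tau\,\tilde U(y/\tau).$$

These constraints are convex, because the perspective transformation preserves convexity and concavity.

Let $X=\{x\ge0:\sum_i x_i\le1,\ V(x)\ge v(1)\}$. A local maximum of $W(y(x))$ on $X$ uses the whole budget. Otherwise we could multiply all $v(x_i)$ by a factor slightly above 1 and then give a sufficiently small amount to those who have nothing, which raises every $y_i$. So $\max\Psi$ is the optimal value of (3).

Suppose that $\omega_1<\omega_2<\omega_3$ and $\Psi(\omega_2)\le\min\{\Psi(\omega_1),\Psi(\omega_3)\}$. Then each of the compact sets $X\cap\{V\le\omega_2\}$ and $X\cap\{V\ge\omega_2\}$ has a maximizer at which $V\ne\omega_2$. These are two distinct local maxima of (3), contrary to Theorem 1. ∎

Golden-section search therefore confines the optimal $\omega$ to a fraction $\epsilon$ of its range after $O(\log(1/\epsilon))$ exact convex solves.

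## 6 Rawlsian Distribution

The supergradients of $\min_i y_i$ are the probability vectors supported on the worst off. By (12), a positive distribution in the power model is stationary for this criterion exactly when

$$s_i\le x_i+\frac qp\,\theta_i\ \text{ for all } i,\qquad\text{with equality if } x_i>\min_j x_j. \tag{13}$$

Hooker takes $U=\sum_i u_i$ with $u_1'\le\dots\le u_n'$, and he maximizes $y_1$ subject to $x_1\le\dots\le x_n$. His KKT conditions, numbered (22) in his paper, can be written for a positive ordered distribution as

$$\frac{\partial y_1}{\partial x_i}+\mu_{i-1}-\mu_i=\lambda,\qquad i=1,\dots,n, \tag{14}$$

where $\mu\ge0$, $\mu_0=\mu_n=0$, and $\mu_i=0$ if $x_i<x_{i+1}$.

**Corollary 5** *Under (C), the maximin distribution is unique and is therefore the lexmax distribution. If also $U=\sum_i u_i$ with $u_1'\le\dots\le u_n'$, it is the only positive ordered distribution that satisfies (14). In the power model with $p\le q/(1+q)$, it is the only positive distribution that satisfies (13).*

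*Proof.* The first and last claims follow from Theorem 1. For the second, sorting the allotments does not lower $U$ and leaves $V$ unchanged. So the unique optimum is ordered, and it satisfies (14) because the constraints are linear.

Conversely, assume (14), and put

$$\hat g_i=\delta_{i1}+\frac{V(\mu_{i-1}-\mu_i)}{Uv'(x_i)},$$

where $\delta_{i1}$ is the Kronecker delta. Then (14) becomes

$$\hat g_i\,v'(x_i)\frac UV=\lambda-v(x_1)\frac{\partial}{\partial x_i}\Big(\frac UV\Big).$$

Consider a maximal block of recipients with equal allotments. The right side is nonincreasing in $i$ on this block. Its last member has $\mu_i=0$ and hence $\hat g_i\ge0$, so $\hat g\ge0$ throughout. The $\hat g_i$ sum to 1 on the lowest block and to 0 on every other block. Thus $\hat g$ is a probability vector supported on the worst off, and the last display says that $\partial(\hat g\cdot y)/\partial x_i=\lambda$. The distribution is stationary, and Theorem 1 applies. ∎

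Condition (13) says that the difference principle caps what each recipient may be expected to produce. The cap is the recipient's share of resources plus $q/p$ times the recipient's share of utility. Only those who reach the cap receive more than the minimum allotment.

## 7 Multiple Optima beyond the Threshold

We now show that the exponent in (C) cannot be increased for any $q<1$. The construction uses a large base of nearly unproductive recipients, one very productive leader, and several small classes. Investing in a class dilutes the share of the base, unless the allotments of the base rise as well. Beyond the threshold, the gain from raising both is at first superlinear, and each class creates a separate optimum.

**Theorem 2** *Consider the power model with $q/(1+q)<p<1$, and let $K\ge2$ and $0<\gamma<1$. There are an $n$ and a simplex $\mathcal C$ of positive productivity vectors such that the following hold for every continuous $W$ with*

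$$\min_i y_i\le W(y)\le M_\gamma(y)\quad\text{for all } y\in\mathbb R^n_+. \tag{15}$$

*(a) For one $c\in\mathcal C$, independent of $W$, problem (3) has $K$ local maxima with distinct values.*

*(b) For some $c\in\mathcal C$, problem (3) has at least $K$ global maxima.*

*(c) No rule that selects an optimal distribution for each $c\in\mathcal C$ is continuous.*

The bounds (15) cover the maximin and Nash criteria and, by the choice of $\gamma$, every inequality-averse power mean. They cover the Gini criterion with $\gamma=1/2$, since $\min\{y_i,y_j\}\le\sqrt{y_iy_j}$.

*Proof.* We first choose constants. Let $C=6K$, $\delta=\min\{1/8,\,p2^{-1/q}\}$ and $D=4^{\gamma/(1-\gamma)}/\gamma$. For $u>0$, define

$$S(u)=\max_{\alpha\ge0}\Big\{C\alpha^p-p\alpha-\tfrac12(\alpha/u)^q\Big\}.$$

Then $0\le S(u)\le S_\infty$, where $S_\infty=\max_{\alpha\ge0}\{C\alpha^p-p\alpha\}$. In particular, $S(u)/u\to0$ as $u\to\infty$.

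The same limit holds as $u\to0$. The expression in braces can be positive only if $0<\alpha<(C/p)^{1/(1-p)}$ and $\alpha^{q-p}<2Cu^q$. If $p\ge q$, this is impossible for small $u$. If $p<q$, it gives

$$S(u)\le C(2Cu^q)^{p/(q-p)},$$

and the exponent $pq/(q-p)$ of $u$ exceeds 1 precisely because $p>q/(1+q)$.

We can therefore choose an integer $R$ so large that $\Lambda=R^{1-q}$ satisfies $\Lambda>(3/2)^{1/q}$, $\Lambda^2\ge2(S_\infty+1)$, and

$$S(u)\le\frac{\delta u}{K}\quad\text{for } u\notin(1/\Lambda,\Lambda). \tag{16}$$

For an integer $M$, put $m_j=R^{2j}/M$ and $t_j=m_j^{1-q}$ for $j=1,\dots,K$. Then $t_{j+1}=\Lambda^2t_j$, and the open intervals $J_j=(t_j/\Lambda,\Lambda t_j)$ are disjoint. Since $m_K/t_1\to0$ as $M\to\infty$, we can take $M$ so large that

$$t_K\le\tfrac14,\qquad (D+1)(K+1)m_K\le\tfrac12t_1. \tag{17}$$

Finally, let $n$ be a multiple of $M$ with $n^{1-q}t_1^{1+q}\ge1$.

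*The population.* There is one leader, and class $j$ has $n_j=m_jn$ members. Together they form a fraction $m\le(K+1)m_K$ of the population. The remaining recipients form the base. For $w$ in the simplex $\Delta=\{w\in\mathbb R^K_+:\sum_j w_j=6K\}$, let

$$c_i=\frac mn+\begin{cases}1&\text{for the leader,}\\ w_j(t_j/n_j)^{1-p}&\text{for a member of class } j,\\ 0&\text{for a member of the base.}\end{cases}$$

These vectors make up $\mathcal C$. Write $f(x)=nW(y(x))$, and define $T(x)\in(0,1]$ by $V(x)=n^{1-q}T(x)^q$.

*A lower bound.* Suppose that $w_j\ge6$. Give $t_j/n_j$ to each member of class $j$, give $t_j/n$ to everyone else except the leader, and give the leader the remainder, which is at least $1-2t_j$. Call this distribution $x^j$. Every allotment is at least $t_j/n$, and

$$n^{1-q}t_j^q\le V(x^j)\le n^{1-q}t_j^q+n_j^{1-q}t_j^q+1\le(1+2t_j)\,n^{1-q}t_j^q.$$

Also $U(x^j)\ge(1-2t_j)^p+6t_j\ge1+4t_j$. The first inequality in (15) now gives

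$$T(x^j)\in J_j,\qquad f(x^j)\ge\frac{1+4t_j}{1+2t_j}\ge1+t_j. \tag{18}$$

*An upper bound.* Let $x$ be any distribution. Let $x_0$ be the total allotment of the base, and let $Y$ be the total utility share of those outside it. Concavity and the arithmetic-geometric mean inequality give

$$n^{\gamma-1}\sum_i\theta_i^\gamma\le(1-Y)^\gamma+m^{1-\gamma}Y^\gamma\le1-\gamma Y+\frac{\gamma Y}{4}+\gamma Dm.$$

Hence $nM_\gamma(\theta)\le\exp(-3Y/4+Dm)$. Using (15) and $U\le\exp(U-1)$, we get

$$f(x)\le\exp\big(U-1-\tfrac34Y+Dm\big).$$

The common term $m/n$ in the coefficients adds at most $m$ to $U$. We apply $\alpha^p\le1-p(1-\alpha)$ to the leader's allotment, and we note that $Y$ is at least the total share of the classes. The exponent is then at most

$$(D+1)m-\Big(px_0+\frac Y4\Big)+\sum_{j=1}^K\ \sum_{i\in\text{class } j}\Big[w_j\Big(\frac{t_j}{n_j}\Big)^{1-p}x_i^p-px_i-\frac{x_i^q}{2V}\Big].$$

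By concavity, $(1-Y)V\le n^{1-q}x_0^q$, so that $x_0\ge(1-Y)^{1/q}T$. Treating $Y\ge1/2$ and $Y<1/2$ separately shows that $px_0+Y/4\ge\delta T$. Substituting $x_i=(t_j/n_j)\alpha$ and using $m_j^{1-q}=t_j$ turns the bracket into

$$\frac{t_j}{n_j}\Big[w_j\alpha^p-p\alpha-\tfrac12\big(\alpha t_j/T\big)^q\Big].$$

Class $j$ thus contributes at most $t_jS(T/t_j)$, and at most 0 if $w_j=0$. With (17), this gives

$$f(x)\le\exp\Big(\frac{t_1}{2}-\delta T+\sum_{j:\,w_j>0}t_jS(T/t_j)\Big).$$

By (16), the $j$th term of the sum is at most $\delta T/K$ when $T\notin J_j$. Since $e^{t/2}<1+t$ for $0<t\le1/4$, we conclude that

$$f(x)<1+t_1\quad\text{if } T(x)\text{ lies in no } J_j\text{ with } w_j>0, \tag{19}$$

and, for $j<K$,

$$f(x)\le e^{(S_\infty+1)t_j}\le e^{t_{j+1}/2}<1+t_{j+1}\quad\text{if } T(x)\in\overline{J_j}. \tag{20}$$

*Proof of (a).* Take $w=(6,\dots,6)$, and maximize $f$ over the compact set of distributions with $T(x)\in\overline{J_j}$. The endpoints of $J_j$ lie in none of the open intervals. By (18) and (19), a maximizer has $T(x)\in J_j$, so it is a local maximum of (3). Its value is at least $1+t_j$, and by (20) it is less than $1+t_{j+1}$ when $j<K$. The $K$ values are distinct.

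*Proof of (b).* Every $w\in\Delta$ has a component of at least 6. By (18) and (19), every optimal distribution therefore has $T(x)\in J_j$ for some $j$ with $w_j>0$. Let $F_j$ be the set of $w\in\Delta$ for which some optimal distribution has $T(x)\in J_j$. This set is closed, because limits of optimal distributions are optimal and no optimal distribution has $T(x)$ at an endpoint of $J_j$. The lemma of Knaster et al. [1929] states that closed sets $F_1,\dots,F_K\subseteq\Delta$ have a common point if each $w\in\Delta$ belongs to some $F_j$ with $w_j>0$. At a common point there is an optimum for each of the $K$ intervals.

*Proof of (c).* Under a continuous selection, $T$ would map the connected set $\Delta$ into a union of disjoint open intervals, and hence into just one of them. But the $j$th vertex of $\Delta$ is mapped into $J_j$. ∎

For the maximin and Nash criteria, the local maxima in (a) have positive value and so are positive. They are stationary by Lemma 1, and at least $K-1$ of them are not optimal. Corollary 3 also fails beyond the threshold. For $W=M_{1/2}$, two optima in (b) have different utility vectors, because the shares determine the allotments. By strict concavity of $\sum_i\sqrt{y_i}$, the expected utilities from an even lottery between them have greater $W$ than any sure distribution achieves.

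The welfare differences in Theorem 2 are small. For $p>1/2$, the loss from trusting the optimality conditions is unbounded.

**Theorem 3** *Consider the power model with $p>1/2$. For every $\epsilon>0$ there are a population and a distribution satisfying (13) in which the worst off enjoy less than $\epsilon$ times the maximin utility.*

*Proof.* Let $M\ge2$ be an integer, put $t=1/(2rM)<1/2$, and let $N=n-1$ be a multiple of $M$. Set $x_i=t/N$ for $i\le N$ and $x_n=1-t$. Since $q<1$, we can take $N$ so large that $\theta_n\le rt/2=1/(4M)$. Then $P=t-\theta_n/r$ lies in $[t/2,t]$.

We assign production shares as follows. Let $s_n=1-P$. Spread $P/2$ evenly over the first $N$ recipients, and spread another $P/2$ evenly over a group $G$ of $N/M$ of them. The coefficients $c_i=s_i/x_i^p$ realize these shares with $U(x)=1$. We have $s_n=x_n+\theta_n/r$, and for $i\le N$,

$$s_i\le\frac{tM}{N}=\frac1{2rN}\le\frac{\theta_i}{r}.$$

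So (13) holds, while $\min_i y_i(x)\le1/n$.

Now let $\bar x$ spread half the budget evenly over everyone and half evenly over $G$. Each allotment in $G$ is multiplied by at least $M/(2t)=rM^2$, and every utility share is at least $(2n)^{-q}/n^{1-q}\ge1/(2n)$. Therefore

$$n\min_i y_i(\bar x)\ge\frac12\cdot\frac P2\,(rM^2)^p\ge\frac{(rM^2)^p}{16rM}.$$

The right side tends to infinity with $M$ because $p>1/2$. ∎

## 8 Certifying Optimality beyond the Threshold

Hooker argues that $p\le q$ is the usual case in applications, and part of this range lies beyond the threshold. In the examples of Section 7, however, the poorest receive a minute fraction of the average allotment. We now show that, for $p\le q$, a stationary distribution can be suboptimal only if the poorest fall below an explicit fraction of the average.

**Theorem 4** *Consider the power model with $p\le q$. Let $x$ be stationary for an equitable criterion, and let $\kappa=\min_i x_i/\min_i\theta_i(x)$. Then $0<\kappa\le1$, and $x$ is the unique global maximum of (3) if*

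$$\Big(1+\frac pq\,\kappa\Big)(1-\kappa)^{1-p}\le1. \tag{21}$$

*Proof.* Lemma 2 does not use (C). Since $a_i=rs_i$ and $b_i=rx_i$, it gives $k=r\kappa$ and

$$x_i=\kappa\theta_i+\hat\pi_i,\qquad s_i=\kappa\sigma_i+\hat\pi_i,$$

where $\hat\pi=\pi/r\ge0$ has sum $1-\kappa$. In particular $0<\kappa\le1$. Let $\nu=r/(1-p)$. If $\nu\le1$, then $p\le q/(1+q)$ and Theorem 1 applies. So we assume $\nu>1$.

For a distribution $\bar x\ne x$, define $\zeta$, $A$ and $B$ as in Lemma 3, and put $\tau=B/A$. Jensen's inequality (as $r\le1$) and Hölder's inequality give

$$\frac{U(\bar x)}{U(x)}=\sum_i s_i\zeta_i^r\le\kappa B^r+\sum_i\hat\pi_i\zeta_i^r\le\big(\kappa\tau^\nu+1-\kappa\big)^{1-p}\Big(\kappa A^{1/q}+\sum_i\hat\pi_i\zeta_i^{1/q}\Big)^p.$$

By strict convexity, the last parenthesis is less than $\sum_i x_i\zeta_i^{1/q}=1$. Identity (9) says that $g\cdot\theta(\bar x)=1+r\kappa(1-\tau)$, which is nonnegative. If it is zero, then $g\cdot y(\bar x)=0$. Otherwise

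$$\frac{g\cdot y(\bar x)}{g\cdot y(x)}<\Phi(\tau),\qquad\text{where }\ \Phi(\tau)=\big(1+r\kappa(1-\tau)\big)\big(1-\kappa+\kappa\tau^\nu\big)^{1-p}.$$

As in Theorem 1, it remains to show that $\Phi\le1$ on $[0,1+1/(r\kappa))$.

We have $\Phi(1)=1$, and (21) says that $\Phi(0)\le1$. In the interior of the interval, $\Phi'$ has the sign of

$$h(\tau)=(1+r\kappa)\tau^{\nu-1}-(1+r)\kappa\tau^\nu-(1-\kappa).$$

This function increases strictly up to some $\tau_0$ and then decreases strictly, and $h(1)=0$. If $\tau_0\ge1$, then $h<0$ on $(0,1)$, and so $\Phi(0)>1$, a contradiction. Thus $\tau_0<1$. It follows that $\Phi$ decreases for $\tau>1$, and that on $(0,1)$ the sign of $\Phi'$ can change only from negative to positive. Hence $\Phi\le\max\{\Phi(0),\Phi(1)\}=1$. ∎

Inequality (21) holds for every $\kappa$ when $p\le q/(1+q)$, and otherwise it is a lower bound on $\kappa$. For $p=q=1/2$ it reads $\kappa\ge(\sqrt5-1)/2\approx0.618$. Since $\kappa\ge n\min_i x_i$, a stationary distribution is then optimal whenever the smallest allotment is at least 62% of the average, whichever equitable criterion is used.

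As an illustration, take $p=q=1/2$ and the coefficients $c=(1,1.5,2,4,6.5)$ of Hooker's Fig. 9. Conditions (13) have a solution with $x_1=\dots=x_4\approx0.1891$ and $x_5\approx0.2436$. Here $\kappa\approx0.97$, so this is the unique Rawlsian distribution.

## 9 Conclusion

We asked when marginal reasoning is enough to identify a just distribution of productive resources. In the power model, it is enough for all populations and all equitable criteria exactly when $p\le q/(1+q)$. In that range, and more generally under condition (C), each equitable criterion selects a single distribution. The distribution can be recognized from its first-order conditions and cannot be improved by a lottery.

Beyond the threshold, uniqueness can fail for the maximin, Nash and Gini criteria alike. A society may then be unable to approach the optimum through small improvements, and a slight change in productivity may call for an abrupt change in the distribution. Our examples of this are large and extremely unequal, and we do not claim that they are typical. For $p\le q$, Theorem 4 gives a way to rule them out in a particular case.

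The positive results assume that all recipients have the same utility function. This ensures that the recipient with the greatest ethical weight also has the greatest marginal utility, which is what Lemma 2 requires. We leave open what replaces the threshold when recipients differ in need as well as in productivity.
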